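\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Modes of Kernel Density Estimates:\\
Inapproximability and a Triple-Logarithmic Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how well the highest mode of a Gaussian kernel density estimate on $n$ points can be approximated in polynomial time. Quasi-polynomial approximation schemes are known, and it has been asked whether a polynomial one exists. We show that, under the Gap Exponential Time Hypothesis, it does not. In fact no polynomial-time algorithm achieves a factor $n^{o(1)}$, although every factor $n^{\delta}$ with fixed $\delta>0$ is achievable. Every constant factor requires time $n^{\Omega(\log\log\log n)}$. These lower bounds also hold for the logistic, sigmoid and other log-concave radial kernels. We then give an approximation scheme that runs in time $n^{O(\log\log\log n)}$ on stable Gaussian estimates, those whose height grows by a bounded factor when the variance of the kernel is halved. The hard instances can be taken to be stable, so the triple logarithm is the exact order of the exponent on this class. The algorithm rests on a new approximation lemma: from one noisy copy of an unknown point, one can build a polynomial of degree logarithmic in the dimension that approximates the estimate near that point.
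\end{abstract}

\section{Introduction, Motivation, and Preliminaries}

This paper deals with the cost of maximizing a kernel density estimate (KDE) when the dimension is part of the input. Given a sample $p_1,\dots,p_n\in\R^d$ and a non-increasing kernel $\phi:[0,\infty)\to[0,1]$, the estimate is proportional to
\begin{align}\label{kde}
\K(x)=\frac1n\sum_{i=1}^n\phi(|x-p_i|),
\end{align}
where the bandwidth has been absorbed into the scale of the data. The most common choice is the Gaussian kernel $\phi(r)=e^{-r^2/2}$. The function $\K$ is easy to evaluate, but it is not concave and local search can miss its highest peak.

\subsection{Problem Formulation}

For $A\ge1$, we call $x$ an \emph{$A$-approximate mode} if $\K(x)\ge\max\K/A$. For the Gaussian kernel and fixed $A>1$, such a point can be found in time $d\cdot n^{O(\log n)}$. This follows from \cite{shenmaier} or from the approximate Carath\'eodory theorem \cite{barman}, as explained in \cite{luo}. Lee, Li, Musco, Phillips and Tai \cite{lee} reduce the dimension by random projection and treat low dimensions by solving polynomial inequalities. Luo, Musco and Widdershoven \cite{luo} extend the dimension reduction to the logistic, sigmoid and other kernels, again with quasi-polynomial running time.

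The authors of \cite{luo} also prove NP-hardness for the box kernel at relative error $1/n$. They note that this rules out neither constant factors nor approximation schemes, and they ask for a polynomial-time algorithm or a lower bound for the Gaussian, logistic and sigmoid kernels. This is the problem we settle.

\subsection{Motivating Scenarios}

\begin{description}
\item[Motivating Scenario I: Mode Estimation.] The maximizer of \eqref{kde} is Parzen's estimator of the mode \cite{parzen}. It is usually computed by mean shift \cite{comaniciu}, a local method with no global guarantee.

\item[Motivating Scenario II: Robust Location.] Maximizing $\K$ is the same as minimizing the bounded loss $1-\phi$ over the sample. The Gaussian kernel gives the maximum correntropy estimator of location \cite{liu}.

\item[Motivating Scenario III: Mixture Likelihoods.] To check that a Gaussian location mixture maximizes the nonparametric likelihood, one maximizes its gradient function \cite{lindsay}. This function is a Gaussian KDE with weights.
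\end{description}

\subsection{Objectives and Contributions}

We aim to identify the approximation factors that polynomial time allows, and the time that a constant factor requires. Our results are the following.
\begin{itemize}
\item Under the Gap Exponential Time Hypothesis (Gap-ETH), a factor $n^\delta$ requires time $n^{\Omega(\log\log(1/\delta))}$. Hence polynomial time allows no approximation scheme, no constant factor, and no factor $n^{o(1)}$. This covers all three kernels named in \cite{luo}.
\item Under the same hypothesis, every constant factor requires time $n^{\Omega(\log\log\log n)}$. For the Gaussian kernel and relative error $1/\log^2n$, the ordinary Exponential Time Hypothesis (ETH) suffices.
\item For stable Gaussian estimates we give an approximation scheme with running time $n^{O(\log\log\log n)}$, which matches the lower bound on this class. We do not prove this upper bound for samples that are not stable.
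\end{itemize}

\subsection{Roadmap and Notation}

Section~\ref{sec:first} gives a simple algorithm and an informal account of the lower bound. Section~\ref{sec:form} defines admissible kernels and stable samples. Section~\ref{sec:main} states the results, Section~\ref{sec:further} discusses them, and Section~\ref{sec:concl} concludes. The lemmas and the proofs of the theorems are in the appendix.

We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, and $G$ for a standard Gaussian vector. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line. Algorithms may be randomized and must succeed with probability $2/3$. Time is counted in bit operations, and polynomial factors in the bit length of the coordinates are omitted.

\section{A First Look at Mode Finding}\label{sec:first}

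\subsection{What Polynomial Time Can Do}

The following is Maurey's sampling argument, which underlies \cite{barman}. We record it because our lower bound shows that factors of this form are all that polynomial time can give.

\begin{proposition}\label{prop:easy}
For the Gaussian kernel and every fixed integer $s\ge1$, an $n^{1/s}$-approximate mode can be found by evaluating $\K$ at $n^s$ points.
\end{proposition}

\begin{proof}
Let $x^\star$ maximize $\K$ and let $w_i\propto e^{-|x^\star-p_i|^2/2}$ sum to one. Stationarity gives $\sum_iw_ip_i=x^\star$, so by Jensen's inequality $\K(x^\star+u)\ge e^{-|u|^2/2}\K(x^\star)$ for all $u$. Since $n\K(x^\star)\ge1$, we have $w_i\le e^{-|x^\star-p_i|^2/2}$, and therefore
\[
\sum_iw_i|p_i-x^\star|^2\le2\sum_iw_i\log(1/w_i)\le2\log n .
\]
The mean of $s$ independent draws from $w$ has expected squared distance at most $(2\log n)/s$ from $x^\star$. It thus suffices to try the means of all $s$-tuples of sample points.
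\end{proof}

\subsection{Mode Finding as Passing a Noisy Test}\label{sec:test}

This subsection is informal. Normalize the kernel to be the density of a noise vector $Z$. If the sample is spread uniformly over a set $S$, then $\K(x)$ is nearly proportional to $\Pr(x+Z\in S)$. A mode is then a message $x$ that is most likely to pass the test $S$ after noise has been added. When message and noise have comparable length, $2^{O(d)}$ sample points represent any test, however fine its structure.

Let each coordinate of $x$ take one of $q$ values in a bounded interval, so that $x$ encodes $d\log_2q$ Boolean variables. The noise hides the value of every single variable. Yet each clause of a formula still has an unbiased estimator of its truth value, of size $e^{O(q^2)}$. Summed over the clauses, the errors are of order $\sqrt d\,e^{O(q^2)}$, while the gap between a satisfiable formula and a far from satisfiable one is at least of order $d$. The test therefore works up to $q\approx\sqrt{\log d}$. A sample of size $n=2^{O(d)}$ then encodes about $d\log\log d$ variables, which is $\log n\cdot\log\log\log n$.

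Grouping variables into a larger alphabet is standard in exponential-time lower bounds \cite{lms}, and unbiased estimation by deconvolution is classical \cite{stefanski}.

\section{Formulating Admissible Kernels and Stable Samples}\label{sec:form}

\subsection{Admissible Kernels: Definition and Examples}

\begin{definition}
A kernel $\phi$ is \emph{admissible} if it is non-increasing, log-concave and Lipschitz, with $\phi(0)=1$ and $\phi(r)\to0$ as $r\to\infty$. For $d\ge2$, let $r_d$ be the maximizer of $r^{d-1}\phi(r)$. We also require that $\phi$ and $r_d$ can be computed to any number of digits in polynomial time.
\end{definition}

Table~\ref{tab:kernels} lists examples. For each, $r_d$ is found by bisection from $-r\phi'(r)/\phi(r)=d-1$.

\begin{table}[ht]
\centering
\begin{tabular}{ll@{\qquad}ll}
\toprule
\textbf{Kernel} & $\phi(r)$ & \textbf{Kernel} & $\phi(r)$\\ \midrule
Gaussian & $e^{-r^2/2}$ & Exponential & $e^{-r}$\\
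Logistic & $4/(e^r+2+e^{-r})$ & Epanechnikov & $(1-r^2)_+$\\
Sigmoid & $2/(e^r+e^{-r})$ & Triweight & $(1-r^2)_+^3$\\ \bottomrule
\end{tabular}
\caption{Examples of Admissible Kernels}\label{tab:kernels}
\end{table}

\subsection{Stable Samples: Definition and Examples}

For $s>0$, the normalized Gaussian KDE with variance $s$ is
\begin{align}\label{fs}
f_s(x)=\frac1n\sum_{i=1}^n(2\pi s)^{-d/2}\exp\Big(-\frac1{2s}\sum_{j=1}^d(x_j-p_{ij})^2\Big).
\end{align}
We put $f=f_1$, which is a multiple of $\K$.

\begin{definition}
A sample is \emph{$\kappa$-stable} if $\max f_{1/2}\le\kappa\max f_1$.
\end{definition}

\begin{example}
If $f_1$ and $f_{1/2}$ both estimate a density $p$ with uniform error at most $\|p\|_\infty/2$, then the sample is $3$-stable.
\end{example}

\begin{example}
For large $d$, a uniform sample of $2^{12d}$ points from $B_{6\sqrt d}$ is $2$-stable with probability at least $0.99$, by Lemma~\ref{lem:sample}. In contrast, a single point is only $2^{d/2}$-stable.
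\end{example}

\begin{proposition}\label{prop:stable}
A $\kappa$-stable sample satisfies $\max\K\le\kappa2^{-d/2}$ and $d\le2\log_2(\kappa n)$.
\end{proposition}

\begin{proof}
Halving the variance squares each term of \eqref{kde}. Hence $f_{1/2}\ge\pi^{-d/2}\K^2$ by Jensen's inequality, while $f_1=(2\pi)^{-d/2}\K$. This gives the first claim. The second follows from $\max\K\ge1/n$.
\end{proof}

\section{A Closer Look at Mode Finding}\label{sec:main}

\subsection{Fundamental Questions in Mode Finding}

\begin{description}
\item[Question 1.] \emph{Can polynomial time do better than the factors $n^\delta$ of Proposition~\ref{prop:easy}?}

Constant factors are achievable in quasi-polynomial time, so one should not expect NP-hardness. We use exponential-time hypotheses instead.

\item[Question 2.] \emph{How much time does a constant factor take?}

The encoding of Section~\ref{sec:test} stops at $q\approx\sqrt{\log d}$. One may ask whether a better test could read many more bits per coordinate.
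\end{description}

\subsection{Lower Bounds}

We use the randomized form of Gap-ETH \cite{dinur,mr,chalermsook}, and the randomized form of ETH combined with the sparsification lemma \cite{ipz}.

\begin{assumption}[Gap-ETH]\label{gapeth}
There are constants $c_0,C_0,\eta>0$ with the following property. Given a 3-CNF formula with $N$ variables and at most $C_0N$ clauses, no algorithm running in time $O(2^{c_0N})$ distinguishes whether the formula is satisfiable or every assignment violates at least $\eta N$ clauses.
\end{assumption}

\begin{assumption}[ETH]\label{eth}
The same statement holds with $\eta N$ replaced by $1$.
\end{assumption}

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{gapeth} hold and let $\phi$ be admissible. There is $c>0$ such that each of the following is impossible, even on samples with $d\le\log n$.
\begin{enumerate}
\item[\rm(1)] For a sufficiently small fixed $\delta>0$, to find an $n^\delta$-approximate mode in time $O(n^{c\log\log(1/\delta)})$.
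\item[\rm(2)] For a fixed $\theta\in(0,1)$, to find an $\exp((\log n)^\theta)$-approximate mode in time $O(n^{c\log\log\log n})$.
\item[\rm(3)] For the Gaussian kernel and a fixed $A>1$, to find an $A$-approximate mode of an $18A$-stable sample in time $O(n^{c\log\log\log n})$.
\end{enumerate}
\end{theorem}

Letting $\delta\to0$ in part (1) answers Question 1.

\begin{corollary}\label{cor:ratio}
Under Assumption~\ref{gapeth}, no admissible kernel has a polynomial-time algorithm with approximation factor $n^{o(1)}$. In particular, none has a polynomial-time approximation scheme.
\end{corollary}

At slightly higher accuracy, the gap in the hypothesis is not needed.

\begin{theorem}\label{thm:eth}
Let Assumption~\ref{eth} hold. There is $c>0$ such that, for the Gaussian kernel, no algorithm finds a $(1+1/\log^2n)$-approximate mode of a $3$-stable sample in time $O(n^{c\log\log\log n})$.
\end{theorem}

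\subsection{A Matching Algorithm for Stable Samples}

For $z\in\R^d$ and an integer $k\ge2$, define
\begin{align}\label{Q}
\Phi_{z,x}(\rho)=f_{1-(1-\rho)^2/32}\big(z+\rho(x-z)\big),\qquad
Q_z(x)=\sum_{j=0}^k\frac{\Phi_{z,x}^{(j)}(0)}{j!}.
\end{align}
Then $\Phi_{z,x}(1)=f(x)$. Since $x$ enters only through $\rho(x-z)$, the function $Q_z$ is a polynomial of degree at most $k$. Our algorithm draws polynomially many points $z$ and adds a small random linear function to each $Q_z$. It computes one point in each connected component of suitable superlevel sets of these polynomials, and returns the point at which $f$ is largest.

\begin{theorem}\label{thm:alg}
There is an algorithm that, given $\kappa\ge1$, $\epsilon\in(0,1/2)$ and a $\kappa$-stable sample, finds $x$ with $f(x)\ge(1-\epsilon)\max f$ in time
\[
(n/\epsilon)^{O(1)}\,\big(\log(3\kappa d/\epsilon)\big)^{O(d)}.
\]
\end{theorem}

Together with Proposition~\ref{prop:stable} and Theorem~\ref{thm:gap}(3), this answers Question 2 for stable samples.

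\begin{corollary}\label{cor:tight}
If $\kappa$ and $1/\epsilon$ are at most $(\log n)^{O(1)}$, the running time in Theorem~\ref{thm:alg} is $n^{O(\log\log\log n)}$. Under Assumption~\ref{gapeth}, for all fixed $A>1$ and $\kappa\ge18A$, the complexity of finding an $A$-approximate Gaussian mode of a $\kappa$-stable sample is $n^{\Theta(\log\log\log n)}$.
\end{corollary}

We add three remarks on the algorithm.
\begin{itemize}
\item Polynomial inequalities were introduced to this problem in \cite{lee}. The polynomials there are Taylor truncations of the kernel, and their degree grows with $\log(1/\max\K)$. By Proposition~\ref{prop:stable}, this quantity is at least of order $d$ when $\kappa$ is bounded. The polynomial $Q_z$ needs degree only $O(\log d)$.
\item The saving comes from changing the variance along the path in \eqref{Q}. If $z$ is a noisy copy of $x$, the variance of the kernel and that of the remaining noise always sum to one. The path is then an orbit of the Ornstein--Uhlenbeck operators, which stay contractive in $L^2$ at complex parameters, in every dimension. Extrapolation in the noise level is familiar from the SIMEX method \cite{cook}.
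\item The polynomial $Q_z$ is only guaranteed to be accurate near the unknown target, so its global maximum may be spurious. This is why we enumerate components. The random linear term isolates the target, as in \cite{mvv}.
\end{itemize}

\section{Further Insights and Perspectives}\label{sec:further}

\subsection{Where the Triple Logarithm Comes From}

Both bounds reflect the fact that Gaussian noise damps fine structure at least exponentially. Averaging over $d$ coordinates recovers a signal that has been damped by a small power of $d$, so a test can use polylogarithmically many levels per coordinate. Conversely, the terms of degree above $C\log d$ are too small to affect an isolated peak. Both arguments lead to $(\log d)^{\Theta(d)}$ candidates, and the hard samples have $d=\Theta(\log n)$.

\subsection{Samples That Are Not Stable}

Corollary~\ref{cor:ratio} and Proposition~\ref{prop:easy} concern arbitrary samples. The matching bound in Corollary~\ref{cor:tight} does not. For a general sample $\kappa$ can be as large as $2^{d/2}$, and our polynomials then have degree of order $d$. We leave open whether time $n^{O(\log\log\log n)}$ suffices for a constant factor on all samples, and whether Corollary~\ref{cor:ratio} follows from ETH alone.

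\section{Conclusion}\label{sec:concl}

We have shown that, under Gap-ETH, the highest mode of a Gaussian, logistic or sigmoid KDE cannot be approximated within $n^{o(1)}$ in polynomial time. For the Gaussian kernel this threshold is sharp. For stable Gaussian estimates we have also determined the time needed for a constant factor, up to a constant in the exponent.

\appendix
\section*{Appendix: Lemmas and Collected Proofs}
\setcounter{section}{1}

We use Gaussian concentration, Bernstein's inequality and the Vapnik--Chervonenkis (VC) inequality as in \cite{vershynin}, and Hermite expansions as in \cite{janson}.

\subsection{Lemmas}

The first three lemmas serve the lower bounds. Part (2) of the first is a known thin-shell estimate, see \cite{klartag}; we include a short proof.

\begin{lemma}\label{lem:noise}
Let $\phi$ be admissible and $d\ge2$. Let $Z$ have density $\psi(z)\propto\phi(r_d|z|/\sqrt d)$ on $\R^d$. Then, with absolute constants and for all $u\in(0,1]$,
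\begin{enumerate}
\item[\rm(1)] $\psi(0)\le e^d/\vol(B_{\sqrt d})$;
\item[\rm(2)] $\Pr\big(\big||Z|-\sqrt d\big|>u\sqrt d\big)\le Ce^{-cu^2d}$;
\item[\rm(3)] $\Pr\big(|T(Z)-\E T(G)|>uL\sqrt d\big)\le Ce^{-cu^2d}$ for every $L$-Lipschitz $T:\R^d\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(r)=\phi(r_dr)e^{(d-1)r}$. The concave function $\log\omega$ differs from $\log(r^{d-1}\phi(r_dr))$ by $(d-1)(r-\log r)$, whose derivative vanishes at $1$. By the definition of $r_d$, the function $\omega$ is therefore non-decreasing on $[0,1]$ and non-increasing on $[1,\infty)$. From $\omega(1)\ge\omega(0)$ we get $\phi(r_d)\ge e^{-d}$. So $\psi\ge e^{-d}\psi(0)$ on $B_{\sqrt d}$, which gives (1).

The variable $W=|Z|/\sqrt d$ has density proportional to $\omega(r)\,r^{d-1}e^{-(d-1)r}$. Let $\Gamma$ be the sum of $d$ independent standard exponential variables, divided by $d-1$. The monotonicity of $\omega$ on each side of $1$ gives
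\[
\Pr(W>1+u)\le\frac{\Pr(\Gamma>1+u)}{\Pr(\Gamma\ge1)},\qquad
\Pr(W<1-u)\le\frac{\Pr(\Gamma<1-u)}{\Pr(\Gamma\le1)}.
\]
The denominators are positive and tend to $1/2$, so they are bounded below. Bernstein's inequality now gives (2).

For (3), write $Z=W\sqrt d\,G/|G|$ with $W$ independent of $G$. Then
\[
|T(Z)-\E T(G)|\le L\sqrt d\,|W-1|+L\big||G|-\sqrt d\big|+|T(G)-\E T(G)|.
\]
By (2) and Gaussian concentration, each term exceeds $uL\sqrt d/3$ with probability at most $Ce^{-cu^2d}$.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\psi$ be a radially non-increasing density with $\psi(0)\le e^d/\vol(B_{\sqrt d})$. Let $h:\R^d\to[0,1]$ be measurable and vanish outside $B_{6\sqrt d}$. Draw $m=2^{12d}$ independent uniform points $y_i$ from $B_{6\sqrt d}$, keep each independently with probability $h(y_i)$, and set
\[
\hat g(x)=\frac{\vol(B_{6\sqrt d})}{m}\sum_{y_i\text{ kept}}\psi(x-y_i).
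\]
For large $d$, with probability at least $0.99$, we have $\|\hat g-h*\psi\|_\infty\le2^{-d}$, and the same bound holds with $\psi$ replaced by $2^{d/2}\psi(\sqrt2\,\cdot)$. Moreover, if $\hat g(0)\ge2^{-d}$, then at least $2^{6d}$ points are kept.
\end{lemma}

\begin{proof}
Let $U_i$ be uniform on $[0,1]$ and keep $y_i$ when $U_i\le h(y_i)$. As $B$ ranges over all balls, the sets $\{(y,U):y\in B,\ U\le h(y)\}$ have VC dimension at most $d+1$. So with probability at least $0.99$, for all balls $B$,
\[
\Big|\frac{\#\{\text{kept }y_i\in B\}}{m}-\frac1{\vol(B_{6\sqrt d})}\int_Bh\Big|\le C\sqrt{d/m}=C\sqrt d\,64^{-d}.
\]
The function $\psi(x-\cdot)/\psi(0)$ is an average of indicators of balls, and $\psi(0)\vol(B_{6\sqrt d})\le(6e)^d$. For the rescaled density, this bound becomes $(6e\sqrt2)^d\le24^d$. Both errors are thus at most $C\sqrt d\,(3/8)^d\le2^{-d}$. The last claim holds because each kept point contributes at most $(6e)^d/m\le2^{-7d}$ to $\hat g(0)$.
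\end{proof}

\begin{lemma}\label{lem:score}
Let $q=2^\ell\ge2$. Consider a formula on $N=\ell d$ variables with at most $C_0N$ clauses, each with at most three literals. There is a function $T:\R^d\to\R$, computable in time polynomial in $N$, $q$ and the number of digits required, with the following properties.
\begin{enumerate}
\item[\rm(1)] The minimum over $\R^d$ of $V(x)=\E T(x+G)$ is the least number of clauses violated by an assignment. It is attained in $[-\pi,\pi]^d$. Also $V\le C_0N$.
\item[\rm(2)] $|T|\le C_0Ne^{3q^2}$. If each variable occurs in at most $D$ clauses, then $T$ is $L$-Lipschitz with $L\sqrt d=DNe^{3q^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the variables into $d$ blocks of size $\ell$, and identify the assignments of a block with $\{0,\dots,q-1\}$. Consider the Fej\'er kernels
\[
F_a(t)=\frac1{q^2}\Big|\sum_{\nu=0}^{q-1}e^{\mathrm i\nu(t-2\pi a/q)}\Big|^2,\qquad a=0,\dots,q-1 .
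\]
They are nonnegative trigonometric polynomials of degree $q-1$, with $\sum_aF_a\equiv1$ and $F_a(2\pi a/q)=1$. Every $x\in\R^d$ therefore defines a random assignment in which block $j$ independently takes the value $a$ with probability $F_a(x_j)$. Every deterministic assignment arises from some $x\in[-\pi,\pi]^d$.

For a clause $\mathsf C$, let $J(\mathsf C)$ be the set of blocks that it meets. For $j\in J(\mathsf C)$, let $v_{\mathsf C,j}$ be the sum of $F_a$ over those $a$ that falsify all literals of $\mathsf C$ in block $j$. Write $v_{\mathsf C,j}(t)=\sum_{|\nu|<q}b_\nu e^{\mathrm i\nu t}$, and define
\[
\tilde v_{\mathsf C,j}(t)=\sum_{|\nu|<q}b_\nu e^{\nu^2/2}e^{\mathrm i\nu t},\qquad
T(y)=\sum_{\mathsf C}\prod_{j\in J(\mathsf C)}\tilde v_{\mathsf C,j}(y_j).
\]
An empty clause contributes $1$. We have $\E\tilde v_{\mathsf C,j}(t+G_j)=v_{\mathsf C,j}(t)$, and the coordinates of $G$ are independent. Hence $V(x)=\sum_{\mathsf C}\prod_jv_{\mathsf C,j}(x_j)$, which is the expected number of violated clauses. This proves (1).

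Since $0\le v_{\mathsf C,j}\le1$, we have $|b_\nu|\le1$. So $\tilde v_{\mathsf C,j}$ and its derivative are bounded by $2q^2e^{(q-1)^2/2}\le e^{q^2}$. This bounds $T$. Each block meets at most $D\ell$ clauses, so $|\partial_jT|\le D\ell e^{3q^2}$, and (2) follows.
\end{proof}

The remaining lemmas serve the algorithm. The next one is the main step.

\begin{lemma}\label{lem:poly}
Suppose that $f_{1/2}\le\Lambda$ on $\R^d$. Fix $x_0\in\R^d$ and let $z=x_0+\xi/\sqrt{32}$, where $\xi$ is standard Gaussian. Then the polynomial in \eqref{Q} satisfies
\[
\E\sup_{|x-x_0|\le1/(4\sqrt d)}|Q_z(x)-f(x)|^2\le6\cdot4^{-k}\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Formula \eqref{fs} extends $f_s(x)$ holomorphically to $x\in\C^d$ and $\operatorname{Re}s>0$. In particular, $\Phi_{z,x}$ is holomorphic on $|\rho|<3$ for every $x\in\C^d$.

\smallskip\noindent\textbf{Step 1}: \emph{An $L^2$ bound at complex parameters.}
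Fix $v\in\C^d$ and let $H(y)=f_{1/2}(x_0+v+y/\sqrt2)$ for $y\in\R^d$. Taking absolute values term by term in \eqref{fs} gives $|H|\le\Lambda e^{|\operatorname{Im}v|^2}$. Let $H=\sum_{l\ge0}H_l$ be the Hermite expansion of $H$, grouped by degree. For real $\lambda\in(-1,1)$, Mehler's formula and the convolution rule for Gaussians give
\begin{align}\label{mehler}
\sum_{l\ge0}\lambda^lH_l(\xi)=\E_G H\big(\lambda\xi+\sqrt{1-\lambda^2}\,G\big)
=f_{1-\lambda^2/2}\big(x_0+v+\lambda\xi/\sqrt2\big)
\end{align}
at every $\xi\in\R^d$. The first and last expressions are holomorphic in $\lambda$ on the unit disc, so they agree there. The $H_l$ are orthogonal. Hence, for complex $|\lambda|<1$, the second absolute moment in $\xi$ of the last expression is at most $\E|H(\xi)|^2\le\Lambda^2e^{2|v|^2}$.

\smallskip\noindent\textbf{Step 2}: \emph{The error at one complex point.}
Let $x=x_0+u$ with $u\in\C^d$, and let $|\rho|=2$. Put $\lambda=(1-\rho)/4$ and $v=\rho u$. Then $|\lambda|\le3/4$, and
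\[
z+\rho(x-z)=x_0+v+\lambda\xi/\sqrt2,\qquad 1-(1-\rho)^2/32=1-\lambda^2/2 .
\]
So $\Phi_{z,x}(\rho)$ is the last expression in \eqref{mehler}, and $\E|\Phi_{z,x}(\rho)|^2\le\Lambda^2e^{8|u|^2}$. By Cauchy's formula, the $j$th Taylor coefficient of $\Phi_{z,x}$ is at most $2^{-j}$ times the mean of $|\Phi_{z,x}|$ on $|\rho|=2$. Summing over $j>k$, we find that $\Delta(u)=f(x_0+u)-Q_z(x_0+u)$ satisfies
\begin{align}\label{pointwise}
\E|\Delta(u)|^2\le4^{-k}\Lambda^2e^{8|u|^2}\qquad\text{for all }u\in\C^d .
\end{align}

\smallskip\noindent\textbf{Step 3}: \emph{The supremum.}
For each $z$, the function $\Delta(u)=\sum_\alpha b_\alpha u^\alpha$ is entire. Let $\zeta\in\C^d$ be independent of $\xi$, with independent circular complex Gaussian coordinates of variance $\sigma^2=1/(16d)$. By the Cauchy--Schwarz inequality,
\[
|\Delta(u)|^2\le e^{|u|^2/\sigma^2}\sum_\alpha|b_\alpha|^2\,\alpha!\,\sigma^{2|\alpha|}
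=e^{|u|^2/\sigma^2}\,\E_\zeta|\Delta(\zeta)|^2 .
\]
Take the supremum over $|u|\le\sigma$, then the expectation in $\xi$, and apply \eqref{pointwise}. Since $\E e^{8|\zeta|^2}=(1-1/(2d))^{-d}\le2$ and $2e\le6$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $f$ be continuous on $B_R$, let $a$ be uniform on $[-\alpha,\alpha]^d$, and put $F(x)=f(x)+\ip ax$. For $\gamma,r>0$, with probability at least $1-8R\gamma d^2/(\alpha r^2)$, any two points of $\{x\in B_R:F(x)\ge\max_{B_R}F-\gamma\}$ are at distance less than $r$.
\end{lemma}

\begin{proof}
If the conclusion fails, the set contains $x,x'$ with $x_j-x_j'\ge r/\sqrt d$ for some $j$. Fix $j$ and the other coordinates of $a$, and regard $\mu(t)=\max_{B_R}F$ as a function of $t=a_j$. It is convex, with slopes in $[-R,R]$. Put $b=4\gamma\sqrt d/r$. If such $x,x'$ exist at $t$, then testing with $x$ at $t+b$ and with $x'$ at $t-b$ gives
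\[
\mu(t+b)+\mu(t-b)-2\mu(t)\ge br/\sqrt d-2\gamma=2\gamma .
\]
The left side is nonnegative for all $t$, and its integral over $\R$ is at most $2Rb^2$. So these $t$ form a set of measure at most $Rb^2/\gamma=16R\gamma d/r^2$. Divide by $2\alpha$ and sum over $j$.
\end{proof}

\begin{lemma}[{\cite[Section 12.6]{bpr}}]\label{lem:bpr}
Let a rational polynomial of degree at most $k\ge2$ in $d$ variables have a bounded real zero set. A finite set that meets every connected component of the zero set can be computed in time $k^{O(d)}$, times a polynomial in the bit length of the coefficients and the number of digits required.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:gap}}

\noindent\textbf{Step 1}: \emph{Bounding occurrences.}
Let $D=\lceil9C_0/c_0\rceil$. At most $c_0N/3$ variables occur in more than $D$ clauses, and we can try all of their assignments. If the formula is satisfiable, so is one of the residual formulas. If every assignment violates $\eta N$ clauses, the same is true of every residual formula, with empty clauses counted as violated. The error probability can be made exponentially small by $O(N)$ repetitions. So Assumption~\ref{gapeth} rules out time $O(2^{c_0N/3})$ for formulas in which each variable occurs in at most $D$ clauses.

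Fix such a formula and a number $q=2^\ell$, to be chosen in Step 3. After adding fewer than $\ell$ unused variables and halving $\eta$, we may write $N=\ell d$.

\medskip\noindent\textbf{Step 2}: \emph{The reduction.}
Take $Z$ and $\psi$ from Lemma~\ref{lem:noise}, and $T$ and $V$ from Lemma~\ref{lem:score}. Apply Lemma~\ref{lem:noise}(3) to $T(x+\cdot)$ with $u=\eta e^{-3q^2}/(3D)$. There are constants $c_1,C_1>0$, depending only on $\eta$ and $D$, such that
\[
\beta=C_1\exp\big(-c_1de^{-6q^2}\big)
\]
is an upper bound for each of
\[
\sup_{x\in\R^d}\Pr\big(|T(x+Z)-V(x)|>\eta N/3\big),\qquad\Pr\big(|Z|>2\sqrt d\big),\qquad2^{-d}.
\]
Let $A\ge1$ satisfy
\begin{align}\label{cond}
24A\beta\le1,
\end{align}
and put $b=1/(6A)$, so that $\beta\le b/4$. On $B_{6\sqrt d}$, define $h(y)=1$ if $T(y)\le\eta N/2$ and $h(y)=b$ otherwise. Set $h=0$ outside this ball. Draw the sample of Lemma~\ref{lem:sample}, and suppose that the conclusion of that lemma holds. Since $(h*\psi)(x)=\E h(x+Z)$, we have the following.
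\begin{itemize}
\item If the formula is satisfiable, some $x^\star\in[-\pi,\pi]^d$ has $V(x^\star)=0$. As $\pi+2<6$, we get $\hat g(x^\star)\ge1-3\beta\ge7/8$. Every $A$-approximate maximizer $x$ of $\hat g$ then has $\hat g(x)\ge7/(8A)>5b$.
\item If every assignment violates $\eta N$ clauses, then $V\ge\eta N$ on $\R^d$. Hence $\hat g\le b+2\beta\le3b/2$ everywhere.
\item In all cases $\hat g(0)\ge b(1-\beta)-\beta\ge b/2\ge2^{-d}$. So the number $n$ of kept points lies between $2^{6d}$ and $2^{12d}$, and $d\le\log n$.
\end{itemize}
Multiply the kept points by $r_d/\sqrt d$. Their KDE \eqref{kde} is then a known multiple of $\hat g$ with its argument rescaled. Thus one evaluation at an $A$-approximate mode distinguishes the two kinds of formula.

For the Gaussian kernel, the second bound in Lemma~\ref{lem:sample} shows that the version of $\hat g$ with half the variance is at most $1+2^{-d}\le3/2$. Since $\hat g(0)\ge b/2$, the sample is $\kappa$-stable with $\kappa=3/b=18A$.

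The reduction takes time $2^{12d}\operatorname{poly}(N,q)$. Finite precision causes no difficulty. The argument only uses that $h=1$ where $T\le\eta N/3$ and $h=b$ where $T\ge2\eta N/3$, within the ball. Since $\phi$ is Lipschitz, rounding the points and $r_d$ to $\operatorname{poly}(d)$ digits changes the estimates by less than $4^{-d}$, which the inequalities above allow.

\medskip\noindent\textbf{Step 3}: \emph{Choosing $q$ and $A$.}
For (1), let $q$ be the largest power of two with $e^{-6q^2}\ge\sqrt\delta$, and let $A=2^{12\delta d}\ge n^\delta$. If $\delta$ is small enough, then $12\delta\le c_1\sqrt\delta/2$, so \eqref{cond} holds for large $N$. Also $\ell\ge\frac12\log\log(1/\delta)$ for small $\delta$.

For (2), let $q$ be the largest power of two with $e^{6q^2}\le N^{(1-\theta)/2}$, and let $A=\exp((12d)^\theta)\ge\exp((\log n)^\theta)$. Then $\ell=\frac12\log_2\log N-O(1)$ and $de^{-6q^2}\ge N^{(1+\theta)/2}/\ell$. For large $N$, condition \eqref{cond} holds and $\ell\ge\frac12\log\log\log n$. For (3), use the same $q$ with $\theta=1/2$, and the given constant $A$.

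In each case the supposed algorithm takes time $O(n^{2c\ell})=O(2^{24cN})$. The reduction takes time $2^{12N/\ell}\operatorname{poly}(N)$, where $\ell$ can be assumed larger than any given constant. With $c=c_0/100$, the total is $O(2^{c_0N/3})$, contradicting Step 1. \qed

\subsection{Proof of Theorem \ref{thm:eth}}

Let $q=2^\ell$ be the largest power of two with $e^{3q^2}\le\sqrt N$, and pad the formula so that $N=\ell d$. Put $S=C_0Ne^{3q^2}$, so that $S=o(d^2)$. Apply Lemma~\ref{lem:sample} with the standard Gaussian density, which is allowed because $\vol(B_{\sqrt d})\le(2\pi e)^{d/2}$. Take
\[
h=\frac12-\frac{T}{2S}\quad\text{on }B_{6\sqrt d},
\]
which lies in $[0,1]$ by Lemma~\ref{lem:score}(2). Then $\hat g\le\frac12-\frac{V}{2S}+2^{-d}$ on $\R^d$, and $\hat g\ge\frac12-\frac V{2S}-Ce^{-cd}$ on $[-\pi,\pi]^d$.

Since $V/S\le e^{-3q^2}$, we have $\hat g(0)\ge2/5$ for large $N$. As before, it follows that $2^{6d}\le n\le2^{12d}$ and that the sample is $3$-stable.

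If the formula is satisfiable, a $(1+1/\log^2n)$-approximate mode has $\hat g\ge\frac12-O(d^{-2})$. If it is not, then $\hat g\le\frac12-\frac1{2S}+2^{-d}$ everywhere. These ranges are disjoint for large $N$. The accounting in Step 3 of the previous proof now contradicts Assumption~\ref{eth}. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

\noindent\textbf{Step 1}: \emph{Normalization.}
We may assume $n\ge2$. Let $R=\lceil\sqrt{2\log n}\,\rceil$. Since $n\max\K\ge1$, a maximizer of $f$ lies within distance $R$ of some sample point. We try every sample point as the origin. Since $1/n\le\max\K\le1$, we can also try $O(\log n)$ multipliers, applied to all $f_s$, one of which makes $M=\max f$ lie in $[1,2]$. We return the best point found in any trial, so it is enough to analyze a correct trial. In it, $M$ is attained in $B_R$ and $f_{1/2}\le2\kappa$.

\medskip\noindent\textbf{Step 2}: \emph{The algorithm.}
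Set $\alpha=\epsilon/(4R\sqrt d)$ and $r=1/(4\sqrt d)$. Let $\gamma$ be the largest power of two not exceeding $\alpha r^2/(80Rd^2)$. Let $k\ge2$ be the least integer with $6\cdot4^{-k}(2\kappa)^2\le\frac12(\gamma/8)^2$.

Draw $a$ uniformly from $[-\alpha,\alpha]^d$, and draw $\lceil12e^{32R^2}\rceil$ independent points $z$ from $N(0,I/32)$. For each $z$, compute a rational polynomial $P_z$ of degree at most $k$ that is within $\gamma/8$ of $Q_z(x)+\ip ax$ on $B_R$. For each multiple $\tau$ of $\gamma/4$ in $[0,3]$, compute a point in every connected component of
\[
\mathcal S_{z,\tau}=\{x\in B_R:P_z(x)\ge\tau\}.
\]
To do so, apply Lemma~\ref{lem:bpr} to the polynomial $(R^2-|x|^2-t_1^2)^2+(P_z(x)-\tau-t_2^2)^2$ in $d+2$ variables and discard $t_1,t_2$. Its zero set is bounded and projects onto $\mathcal S_{z,\tau}$, and each of its components projects into one component of $\mathcal S_{z,\tau}$. Evaluate $f$ at all points obtained.

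\medskip\noindent\textbf{Step 3}: \emph{Correctness.}
Let $F=f+\ip a\cdot$ attain its maximum $\mu$ over $B_R$ at $x_a$. Since $|\ip ax|\le\epsilon/4$ on $B_R$, we have $|\mu-M|\le\epsilon/4$. By Lemma~\ref{lem:isolate}, with probability at least $0.9$,
\begin{align}\label{iso}
x\in B_R\ \text{ and }\ F(x)\ge\mu-\gamma\quad\Longr{}ightarrow\quad|x-x_a|<r .
\end{align}

Fix such an $a$. Let $\mathcal E$ be the set of $z$ for which $|Q_z(x)-f(x)|\le\gamma/8$ whenever $|x-x_a|\le r$. By Lemma~\ref{lem:poly} and Markov's inequality, $\mathcal E$ has probability at least $1/2$ under $N(x_a,I/32)$. The likelihood ratio of this law to $N(0,I/32)$ has second moment $e^{32|x_a|^2}\le e^{32R^2}$. By the Cauchy--Schwarz inequality, $\mathcal E$ has probability at least $\frac14e^{-32R^2}$ under $N(0,I/32)$. So one of the points $z$ that we drew lies in $\mathcal E$ with probability at least $1-e^{-3}$.

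For this $z$, we have $|P_z-F|\le\gamma/4$ at all points of $B_R$ within distance $r$ of $x_a$. One of the levels $\tau$ lies in $[\mu-\gamma/2,\mu-\gamma/4]$, and then $x_a\in\mathcal S_{z,\tau}$. Every $x\in\mathcal S_{z,\tau}$ with $|x-x_a|\le r$ has $F(x)\ge\mu-3\gamma/4$. By \eqref{iso}, the set $\mathcal S_{z,\tau}$ therefore misses the sphere $|x-x_a|=r$, and the component of $x_a$ lies inside this sphere. The point $x$ computed in that component satisfies
\[
f(x)\ge\mu-\gamma-\epsilon/4\ge M-3\epsilon/4 .
\]
Since $M\ge1$, this is at least $(1-\epsilon)M$ with $\epsilon/4$ to spare, which covers the rounding of $x$ and of the final evaluations. The success probability is at least $0.9-e^{-3}>2/3$.

\medskip\noindent\textbf{Step 4}: \emph{Running time.}
There are $n^{O(1)}$ trials and points $z$, and $\operatorname{poly}(dR/\epsilon)$ levels. The polynomial $Q_z$ has at most $(k+1)^d$ coefficients. They are computed from \eqref{fs} and \eqref{Q} by power series arithmetic in $\rho$, truncated at order $k$, in $nk^{O(d)}$ operations. A precision of $\operatorname{poly}(k,d,\log n)$ digits suffices, also for $a$ and $z$. With Lemma~\ref{lem:bpr}, the total time is $(n/\epsilon)^{O(1)}k^{O(d)}$.

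Finally, $k=O(\log(3\kappa d/\epsilon)+\log R)$. If $R\le d$, the second term can be dropped. If $R>d$, it contributes a factor of at most $(1+\log R)^{O(d)}\le e^{O(R^2)}=n^{O(1)}$. This completes the proof. \qed

\end{document}
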